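\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\RR}{\mathrm{RR}}

\title{Matrix Shuffling on Sparse Graphs:\\ A Sharp Threshold for Privacy Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mechanism that applies $\eps_0$-randomized response to every pair of an $n$-vertex graph and then relabels the vertices at random. For graphs of maximum degree at most $D$, where $2\le D\le n^{o(1)}$, we prove that privacy amplification has a sharp threshold at
\[
\eps_0\tanh(\eps_0/2)=\frac{2\log n}{D+1}.
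\]
Any constant factor below the threshold, the mechanism is $(n^{-1/2},n^{-L})$-edge and node differentially private on this class, for every constant $L$ and all large $n$. Any constant factor above it, the class contains neighboring graphs for which a computationally unbounded observer recovers the noisy bit of the differing edge with high probability. This refutes the unrestricted amplification theorem of Koskela, Seif, Poor and Goldsmith. Our guarantee holds for each graph of degree $n^{o(1)}$, with its fractional arboricity in place of $(D+1)/2$. For $\eps_0\ge n^{-o(1)}$ and $L\ge2$, we find the exact exponent of the amplified $\eps$ on every class below the threshold that is closed under edge deletion. Finally, below the threshold, no estimator recovers a bounded number of clusters asymptotically better than a constant guess.
\end{abstract}

\section{Introduction}

A network is commonly protected before release in one of two ways. The first is to remove the names of its vertices, which by itself carries no guarantee~\cite{BDK}. The second is to flip its edges at random~\cite{Warner}, which gives edge differential privacy (DP)~\cite{DMNS} with a parameter $\eps_0$ fixed by the flip probability. It is natural to ask how much the first step adds to the second.

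Koskela, Seif, Poor and Goldsmith~\cite{KSPG} call the combination \emph{matrix shuffling} and base a private spectral clustering method on it. Their Theorem~4.1 asserts that, on all graphs, it is $(\eps,\delta)$-edge DP with $\eps=O(\sqrt{e^{\eps_0}\log(1/\delta)/n})$, for $\eps_0$ up to about $\log n$. The proof discards the entries outside one row and column, on the ground that they have the same law under both inputs. Those entries are correlated with the permutation, however, and we show that the statement is false. We also show that on sparse graphs there is a sharply delimited range in which amplification does occur, and is stronger than asserted.

\textbf{Related Work.} Amplification by shuffling is well understood when each user's report is an independent message~\cite{EFMRTT,BBGN,FMT}. A vertex permutation moves the $\binom n2$ reports of a graph together, so those results do not apply. Work on graph alignment determines when a permutation can be recovered from two correlated \emph{random} graphs~\cite{WXY,DD}. Cullina et al.~\cite{CSKM} compare anonymity with community recovery in that setting.

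For a fixed input, the output of matrix shuffling is a planted subgraph model, and the closest results come from that literature. Mossel et al.~\cite{MNSSZ} and Lee et al.~\cite{LPRZ} relate the recoverable fraction of planted edges to expectation thresholds. Huleihel~\cite{Hul} studies exact recovery of an arbitrary planted graph, and Addario-Berry et al.~\cite{AALRS} study detection of planted matchings and spanning trees. These results concern the whole planted graph or an average edge. DP requires a bound for \emph{every} edge of a possibly spanning graph, with failure probability far below $1/n$. To our knowledge, no such bound was available in the range considered here. For fixed $D$, our critical flip probability is $n^{-2/(D+1)+o(1)}$. This is also the density at which a random graph contains any prescribed spanning graph of maximum degree $D$~\cite{JKV,FKNP}.

\textbf{Our Contributions.} All results concern graphs of maximum degree $n^{o(1)}$ and large $n$.
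\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Amplification below the threshold.} Suppose that $\eps_0\tanh(\eps_0/2)$ times the fractional arboricity is a constant factor below $\log n$. Then every edge is protected with $\eps=n^{o(1)}\Phi^{-1/2}$ and any inverse polynomial $\delta$ (Theorem~\ref{thm:main}). Here $\Phi$ is the order of the expected number of copies, in the noise alone, of the rarest subgraph containing that edge.
\item \textbf{Matching lower bounds.} The threshold is sharp, including its constant, for all graphs of degree at most $D\ge2$, for the forests among them, and for the planar graphs among them when $D\ge6$ (Theorem~\ref{thm:attack}). The rate $\Phi^{-1/2}$ is optimal up to $n^{o(1)}$ on classes closed under edge deletion, when $\eps_0\ge n^{-o(1)}$ and $\delta\le n^{-2}$ (Theorem~\ref{thm:rate}).
\item \textbf{Padding.} If half of the vertices are isolated, the threshold for degree $D$ moves from $2\log n/(D+1)$ to $2\log n/D$. The gap arises because, without padding, a vertex can be identified by eliminating all the others.
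\item \textbf{Consequence for clustering.} Under the condition in item 1, no estimator of a bounded number of clusters asymptotically beats a constant guess (Theorem~\ref{thm:cluster}).
\end{enumerate}
Table~\ref{tab} collects the thresholds and rates. All proofs are in the Appendix.

\section{Problem Statement \& Preliminaries}

Graphs have vertex set $[n]$ and are identified with their edge sets, so $|G[S]|$ is the number of edges of $G$ inside $S$. Logarithms are natural.

\begin{definition}[Matrix Shuffling Mechanism~\cite{KSPG}]
The random graph $\RR(G)$ is obtained by flipping each pair independently with probability $\mu=1/(e^{\eps_0}+1)$. The output $\M(G)$ is the image of $\RR(G)$ under an independent uniform permutation of $[n]$.
\end{definition}

\begin{definition}[DP on a class]
Write $X\approx_{\eps,\delta}X'$ if $\Pr(X\in\mathcal S)\le e^\eps\Pr(X'\in\mathcal S)+\delta$ for all $\mathcal S$, and likewise with $X,X'$ exchanged. The mechanism is \emph{$(\eps,\delta)$-edge DP on a class} if $\M(G)\approx_{\eps,\delta}\M(G')$ whenever $G,G'$ lie in the class and differ in one edge. For \emph{node DP}, they may differ in all edges at one vertex.
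\end{definition}

The Kullback--Leibler divergence between the reports of an edge and of a non-edge is
\[
\kappa=(1-2\mu)\eps_0=\eps_0\tanh(\eps_0/2).
\]
The fractional arboricity and the maximum density of $G$ are
\[
a(G)=\max_{|S|\ge2}\frac{|G[S]|}{|S|-1},\qquad \rho(G)=\max_{S\ne\emptyset}\frac{|G[S]|}{|S|}.
\]
Throughout, $\gamma\in(0,1)$ is a constant, $D=D(n)$ satisfies $2\le D\le n^{o(1)}$, and $\eps_0>0$ may depend on $n$ arbitrarily. Statements hold for all sufficiently large $n$. Quantities of size $n^{o(1)}$ affect only how large $n$ must be, and never the values of our constants.

\begin{definition}[Subcritical graph]\label{def:sub}
A graph $G$ of maximum degree at most $D$ is \emph{subcritical} if
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\kappa\,a(G)\le(1-\gamma)\log n$, or
\item $\kappa\,\rho(G)\le(1-\gamma)\log n$ and $G$ has at least $n/2$ isolated vertices.
\end{enumerate}
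\end{definition}
In both cases,
\begin{equation}\label{eq:dens}
e^{\kappa|G[S]|}\le n^{(1-\gamma)|S|}\qquad\text{for every }S.
\end{equation}
For an edge $f\in G$, put
\[
\Phi(G,f)=\min_{S\supseteq f}n^{|S|}e^{-\kappa|G[S]|},\qquad \Phi(G)=\min_{f\in G}\Phi(G,f).
\]
For subcritical $G$ we have $n^{2\gamma}\le\Phi\le n^2$, and the minimizing set has at most $2/\gamma$ vertices. In case (a), $\Phi\ge n^{1+\gamma}$. Since $e^{-\kappa}=\Theta(\mu)$, the quantity $\Phi(G)$ has the order of the usual minimum expected subgraph count in $G(n,\mu)$~\cite{JLR}.

\section{General Framework: Posterior of the Permutation}\label{sec:frame}

Fix a subcritical graph $G$.

\textbf{Colored shuffling.} We reveal to the observer a partition of $[n]$ into color classes of size $n^{1-o(1)}$. Vertices at distance $1$ or $2$ in $G$ must have different colors. In case (b), each class must also contain $n^{1-o(1)}$ isolated vertices. The lemmas hold for any such coloring, and we construct one in Appendix~\ref{app:main}.

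Let $\Gamma$ be the group of color-preserving permutations, and write $\sigma_T$ for the restriction of $\sigma$ to $T$. Since $N(N-1)\cdots(N-k+1)\ge(N/e)^k$, there is $q=n^{1-o(1)}$ such that a uniform $\sigma\in\Gamma$ satisfies
\begin{equation}\label{eq:spread}
\Pr(\sigma_T=z)\le q^{-|T|}\qquad\text{for all }T,z.
\end{equation}
For $J\subseteq G$, the \emph{colored experiment} draws a uniform $\pi\in\Gamma$ and outputs $Y=\RR(\pi J)$. A uniform relabeling of $Y$ has the law of $\M(J)$, so it suffices to prove privacy for $Y$. Our central quantity is the random variable
\[
p_J(T)=\text{the posterior probability, given $Y$, of the true value of $\pi_T$}.
\]

\textbf{Likelihoods.} Let $Q$ be the law of $\RR(\emptyset)$. Put $\ell(y)=e^{\eps_0(2y-1)}$ and $w_F(Y)=\prod_{g\in F}\ell(Y_g)$. Then $w_F$ is increasing in $Y$ and is the density of $\RR(F)$ with respect to $Q$. The colored experiment has density $Z_J=\E_\sigma w_{\sigma J}$.

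To study $p_J$ we may, by symmetry, take $\pi$ to be the identity. We couple the outputs $Y^J=\RR(J)$, for all $J$, using one uniform variable per pair. Thus if $J_0\subseteq J$, then $Y^{J_0}\le Y^J$, with equality outside $J\setminus J_0$. Write
\[
\langle h\rangle_J=\frac{\E_\sigma[h(\sigma)\,w_{\sigma J}(Y^J)]}{Z_J(Y^J)},
\qquad\text{so that}\qquad p_J(T)=\langle\mathbf 1\{\sigma_T=\mathrm{id}\}\rangle_J .
\]

We use four tools. The first says that a planted edge contributes about $e^\kappa$ to the likelihood.

\begin{lemma}[Planted weights]\label{lem:w}
For every constant $\theta>0$ there is a constant $A$ with the following property. Let $J\subseteq G$. Consider a family of pairs $(S,F)$ with $F\subseteq J[S]$, having at most $n^2(n^{o(1)})^v$ members with $|S|=v$. Put $\xi(S,F)=w_F(Y^J)\,e^{-\kappa|F|}n^{-\theta|S|}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With probability $1-n^{-\omega(1)}$, all members have $\xi\le1$.
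\item For $t\ge0$, with probability at least $1-2e^{-t}$, every vertex-disjoint collection of members has $\prod\xi\le e^{At}$.
\end{enumerate}
\end{lemma}

The second is a local form of the planting trick~\cite{ACO,MNSSZ}. The usual form compares $Z_J$ with its mean under $Q$, and on a spanning graph the resulting bounds can lose a factor $\exp(n^{\Omega(1)})$. We compare $Z_J$ with the likelihood of a graph that differs from $J$ only near the vertices of interest.

\begin{lemma}[Local planting]\label{lem:cavity}
Let $J\subseteq G$, and let $K,R$ be disjoint vertex sets. Let $F$ consist of the edges of $J$ that touch $K\cup R$, and put $J_0=J\setminus F$ and
\[
\mathcal E_{K,R}=\{\sigma\in\Gamma:\ \sigma_K=\mathrm{id},\ \ \sigma F\cap J=F\cap\sigma J=J[K]\}.
\]
For $t\ge0$, with probability at least $1-2e^{-t}$,
\[
\langle\mathbf 1_{\mathcal E_{K,R}}\rangle_J\le e^{2t}\,w_{J[K]}(Y^J)\,p_{J_0}(K).
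\]
\end{lemma}

The third is a weighted version of the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW}.

\begin{lemma}[Fixing few coordinates]\label{lem:fix}
Let $x=(x_v)_{v\in U}$ be a random vector with finite range, and let $p(T)$ be the probability of the realized value of $x_T$. Let $\omega$ be a positive function on subsets of $U$ with $\omega(\emptyset)=1$. Suppose that, with probability at least $1-\zeta$, we have $p(T)\omega(T)\le\eta$ for all $T$ with $|T|\ge j$. Then, outside a set of probability at most $\zeta+\eta$, the range of $x$ can be partitioned into pieces as follows. On each piece, $x_{T_0}$ is constant for some $T_0$ with $|T_0|<j$, and
\[
\Pr(x_T=z\mid\text{piece})\le\omega(T_0)/\omega(T_0\cup T)\qquad\text{for all }T,z.
\]
\end{lemma}

The fourth turns uncertainty about positions into privacy.

\begin{lemma}[Hiding a small graph]\label{lem:mom}
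Let $c,\theta,L>0$ be constants, and let $T_0,U$ be disjoint sets of at most $n^{o(1)}$ vertices. Let $F\subseteq G[T_0\cup U]$ have no edge inside $T_0$, and $O(1)$ edges from each vertex of $U$ to $T_0$. Let $x$ be a random color-preserving injection on $T_0\cup U$ that is deterministic on $T_0$. Assume that distinct edges of $F$ have disjoint sets of possible images, and that
\[
\psi(T):=e^{\kappa|F[T\cup T_0]|}\max_z\Pr(x_T=z)\le n^{-c|T|}\qquad\text{for all }T\subseteq U.
\]
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item We have $\RR(xF)\approx_{1,\,n^{-L}}\RR(\emptyset)$.
\item Let $f\in F[U]$, and suppose that $\psi(T)\le\psi_0$ for all $T\supseteq f$, where $n^{-2}\le\psi_0\le n^{-c}$. Then $\RR(xF)\approx_{\eps,\,n^{-L}}\RR(x(F-f))$ with $\eps=n^\theta\sqrt{\psi_0}$.
\end{enumerate}
\end{lemma}

\section{Privacy Amplification below the Threshold}

\begin{theorem}[Amplification]\label{thm:main}
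Let $\theta,L>0$ be constants. For every subcritical graph $G$ and every edge $f\in G$,
\[
\M(G)\approx_{\eps,\delta}\M(G-f),\qquad \eps=\frac{n^{\theta}}{\sqrt{\Phi(G,f)}},\qquad\delta=n^{-L}.
\]
\end{theorem}

In ordinary shuffling, $\eps$ is roughly the inverse square root of the number of ``clones'' of a report~\cite{FMT}. The same rule holds here, with a clone being a copy in the noise of the rarest subgraph around the edge.

Graphs of maximum degree at most $D$ have $a(G)\le(D+1)/2$. Taking $\theta=\gamma/4$ and applying group privacy over at most $2D$ edge changes gives the following.

\begin{corollary}\label{cor}
If $\kappa(D+1)/2\le(1-\gamma)\log n$, then for every constant $L$ the mechanism is $(n^{-1/2},n^{-L})$-edge DP and $(n^{-1/2},n^{-L})$-node DP on graphs of maximum degree at most $D$.
\end{corollary}

The proof of Theorem~\ref{thm:main} passes through four estimates on the posterior. In each, $J\subseteq G$ is arbitrary and $\theta,L>0$ are arbitrary constants. The first is a second moment calculation of the kind used for spanning subgraphs~\cite{Rio}. Let $V(\sigma)$ be the set of endpoints of the edges in $J\cap\sigma J$, and put $t_0=n^{1-\gamma/2}$.

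\begin{lemma}[Small overlap]\label{lem:global}
In case (a), there is $A_0=A_0(\gamma)$ such that, for every set $K$ of isolated vertices of $J$ and every $t\ge t_0$, with probability at least $1-e^{-2t}$,
\[
\bigl\langle\mathbf 1\{\sigma_K=\mathrm{id}\}\,e^{|V(\sigma)|}\bigr\rangle_J\le e^{A_0t}q^{-|K|}.
\]
This also holds with $\Gamma$ replaced by the group of all permutations.
\end{lemma}

This still allows polynomially many vertices to be identified. Even isolated vertices are at risk, since they occupy the positions that the others leave free. We reduce the loss with a shrinking sequence of reservoirs, in the spirit of iterative absorption.

\begin{lemma}[Isolated sets]\label{lem:iso}
There is $A=A(\gamma,\theta)$ such that, for every set $K$ of isolated vertices of $J$ and every $t\ge\log n$,
\[
\Pr\bigl(p_J(K)>e^{At}n^{-(1-\theta)|K|}\bigr)\le e^{-t}.
\]
\end{lemma}

A Peierls-type sum over clusters of correctly placed vertices extends this to vertices that are not isolated.

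\begin{lemma}[Arbitrary sets]\label{lem:all}
There is $L_1=L_1(\gamma,\theta,L)$ such that, for every set $X$ of at most $n^{o(1)}$ vertices, with probability at least $1-n^{-L}$,
\[
p_J(T)\le n^{L_1}\max_{K\supseteq T}n^{-(1-\theta)|K|}e^{\kappa|J[K]|}\qquad\text{for all }T\subseteq X.
\]
\end{lemma}

The factor $n^{L_1}$ allows a bounded number of identified vertices, which could be the endpoints of $f$. An exchange argument, reminiscent of~\cite{JKV}, removes this factor for isolated vertices.

\begin{lemma}[One isolated vertex]\label{lem:swap}
If $u$ is isolated in $J$, $u\notin W$ and $|W|\le n^{o(1)}$, then
\[
\Pr\bigl(p_J(W\cup\{u\})>n^{-1+\theta}p_J(W)\bigr)\le n^{-L}.
\]
\end{lemma}

To finish, we delete the edges in a ball of large constant radius around $f$. Lemmas~\ref{lem:all} and~\ref{lem:swap} confine the identified vertices to the outer part of the ball, and Lemma~\ref{lem:mom} then hides $f$.

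\section{Lower Bounds}

\subsection{Failure above the Threshold}

Call a pair of graphs $G_0$ and $G_1=G_0+uv$ \emph{exposed} if there is a decoder that, for both $b=0$ and $b=1$, receives $\M(G_b)$ and returns the entry $uv$ of the unshuffled graph $\RR(G_b)$ with probability at least $1-n^{-c}$. Here $c>0$ is a constant. For an exposed pair, $\M(G_0)\approx_{\eps,\delta}\M(G_1)$ forces
\begin{equation}\label{eq:exposed}
1-\mu-n^{-c}\le e^\eps(\mu+n^{-c})+\delta .
\end{equation}

\begin{theorem}[No amplification]\label{thm:attack}
An exposed pair exists in each of the following settings.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $H$ is a fixed connected graph with $h\ge3$ vertices and $a(H)(h-1)$ edges, and $\kappa\,a(H)\ge(1+\gamma)\log n$. The graph $G_0$ consists of disjoint copies of $H$ and $O(1)$ isolated vertices, which include $u$ and $v$.
\item $\kappa D/2\ge(1+\gamma)\log n$. Both graphs have at most $D+1$ non-isolated vertices.
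\item $\kappa(D+1)/2\ge(1+\gamma)\log n$. Both graphs have maximum degree at most $D$.
\end{enumerate}
\end{theorem}

For example, take $\eps_0=1$, $D=\lceil5\log n\rceil$ and $\delta=n^{-2}$. Then~\eqref{eq:exposed} gives $\eps\ge1-o(1)$, whereas Theorem~4.1 of~\cite{KSPG} would give $\eps=o(1)$.

\subsection{Optimality of the Rate}

\begin{theorem}[Exact exponent]\label{thm:rate}
Let $G$ be a nonempty subcritical graph and let $\eps_0\ge n^{-o(1)}$. There are $J\subseteq G$ and $g\in J$ such that $\M(J)$ and $\M(J-g)$ have total variation distance at least $n^{-o(1)}\Phi(G)^{-1/2}$.
\end{theorem}

The relation $\approx_{\eps,\delta}$ bounds total variation by $e^\eps-1+\delta$. Consider a class of subcritical graphs closed under edge deletion, with $\eps_0\ge n^{-o(1)}$ and $\delta=n^{-L}$ for a constant $L\ge2$. By Theorems~\ref{thm:main} and~\ref{thm:rate}, the least valid $\eps$ on this class is $n^{\pm o(1)}\max_G\Phi(G)^{-1/2}$.

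\subsection{Comparison of Graph Classes}

Table~\ref{tab} applies these results to four classes. For forests, take $H$ in Theorem~\ref{thm:attack}(i) to be a path with two edges. Planar graphs have $a(G)<3$, and subgraphs of the triangular lattice approach this value. The last two rows use parts (iii) and (ii). In those rows $\Phi$ is minimized by an edge or by $K_{D+1}$, because $v-\alpha\binom v2$ is concave in $v$ and $v(1-\alpha D/2)$ is increasing.

\begin{table}[h]
\centering
\caption{Classes of maximum degree at most $D$. The last column gives the optimal $\eps$ below the threshold, up to $n^{o(1)}$, for fixed $D$, $\eps_0=\alpha\log n$ and $\delta=n^{-2}$. Here $\varphi=\min\{2-\alpha,\ (D+1)(1-\alpha D/2)\}$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Class & Threshold for $\kappa$ & Optimal $\eps$\\
\midrule
Forests & $\log n$ & $n^{-1+\alpha/2}$\\
Planar graphs, $D\ge6$ & $(\log n)/3$ & $n^{-1+\alpha/2}$\\
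All graphs & $2\log n/(D+1)$ & $n^{-\varphi/2}$\\
At least $n/2$ isolated vertices & $2\log n/D$ & $n^{-\varphi/2}$\\
\bottomrule
\end{tabular}
\end{table}

Without padding, the transition is discontinuous. For fixed $D$, the optimal $\eps$ jumps from below $n^{-1/2}$ to $\Omega(\log n)$ at $\alpha=2/(D+1)$. For fixed $\eps_0$, it jumps from $n^{-1+o(1)}$ to $\eps_0-o(1)$ at $D\sim2\log n/\kappa$.

\section{Consequences for Clustering}

As in~\cite{KSPG}, the error rate of an estimated partition is the fraction of misclassified vertices under the best matching of cluster labels.

\begin{theorem}[No clustering below the threshold]\label{thm:cluster}
Let $G$ satisfy case (a) of Definition~\ref{def:sub}, let $k$ be constant, and let $C_1,\dots,C_k$ be any partition of $[n]$. Consider any estimator that receives $\M(G)$ and partitions its vertices into $k$ sets. With probability $1-o(1)$, its error rate against the shuffled partition is at least $1-\max_r|C_r|/n-o(1)$.
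\end{theorem}

Thus, on graphs of maximum degree at most $D$, every $\eps_0$ outside the critical window fails in one of two ways. Either clustering is impossible on every input, or some neighboring pair is exposed.

\section{Conclusion and Future Work}

We located the noise level at which random relabeling begins to amplify edge privacy on graphs of subpolynomial degree, and we found the exponent of the amplified parameter. The analysis has limitations. It is asymptotic and does not cover the critical window. The amplified guarantee requires both inputs to lie in the stated class, and elsewhere we claim only the original $\eps_0$. The decoders in Theorem~\ref{thm:attack} are not claimed to be efficient. Polynomial degrees, efficient observers and numerically useful constants remain open.

\appendix

\section{Missing Details \& Preliminaries}

We use Hoeffding's inequalities and three other standard results.
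\begin{itemize}[itemsep=0pt]
\item Under a product measure on bits, an increasing and a decreasing function have nonpositive covariance~\cite{Harris}.
\item A graph of maximum degree at most $\Delta$ has a proper $(\Delta+1)$-coloring whose class sizes differ by at most one~\cite{HS}.
\item In a graph of maximum degree at most $D$, a vertex lies in at most $(eD)^{v-1}$ subtrees with $v$ vertices.
\end{itemize}
Elementary calculus gives
\begin{equation}\label{eq:kappa}
\kappa\le\eps_0\le\kappa+1,\qquad\eps_0^2\le(2+\eps_0)\kappa .
\end{equation}

Let $x$ be a discrete random variable and let $\mathcal F'\subseteq\mathcal F$ be $\sigma$-fields. Let $p'$ and $p$ be the conditional probabilities of the realized value of $x$ given $\mathcal F'$ and $\mathcal F$. Then
\begin{equation}\label{eq:coarse}
\Pr(p'>e^tp)\le e^{-t},\qquad\Pr(p'>2b)\le2\Pr(p>b).
\end{equation}
The first bound follows from $\E[p'/p]\le1$. For the second, note that $\Pr(x=z,\ p\le b\mid\mathcal F')\le b$. So a value $z$ with $\Pr(x=z\mid\mathcal F')>2b$ gets at least half of its mass from the event $p>b$.

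\section{Proof of Lemma~\ref{lem:w}}

Let $v=|S|$. By~\eqref{eq:dens}, $\kappa|F|\le v\log n$. If $\eps_0\le(1+\theta)\kappa$, then $w_F\le e^{\eps_0|F|}$ gives $\xi\le1$ always.

Otherwise, $\eps_0\le b$ and $\eps_0^2\le b\kappa$ for a constant $b=b(\theta)$, by~\eqref{eq:kappa}. Since $w_F\le e^{bv^2/2}$, the event $\xi>1$ requires $v>(2\theta/b)\log n$. The variable $\log w_F$ is a sum of $|F|$ independent terms $\pm\eps_0$, each of mean $\kappa$. With $s=\theta/b$, Hoeffding's lemma gives
\[
\E\xi^s\le e^{s^2\eps_0^2|F|/2}n^{-s\theta v}\le n^{-s\theta v/2}.
\]
Hence the sum of $\E[\xi^s\mathbf 1_{\xi>1}]$ over the family is $n^{-\omega(1)}$, which proves (i).

Vertex-disjoint members are independent. So the sum of $\prod\xi^s\mathbf 1_{\xi>1}$ over all vertex-disjoint collections has mean at most $\exp(n^{-\omega(1)})\le2$. Markov's inequality proves (ii) with $A=1/s$.\qed

\section{Proof of Lemma~\ref{lem:cavity}}

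Write $Y=Y^J$ and $Y_0=Y^{J_0}$.

\emph{Denominator.} The event $Z_J(Y)<e^{-t}Z_{J_0}(Y)$ is $\Gamma$-invariant, so its probability can be computed with the density $Z_J$. It is therefore at most $e^{-t}\E_QZ_{J_0}=e^{-t}$. Outside this event, monotonicity gives $Z_J(Y)\ge e^{-t}Z_{J_0}(Y_0)$.

\emph{Numerator.} For $\sigma\in\mathcal E_{K,R}$, the graph $\sigma J$ is the disjoint union of $J[K]$, $\sigma J_0$ and $F_\sigma:=\sigma F\setminus J[K]$. The set $\sigma J_0$ avoids $F$, and $F_\sigma$ avoids $J$. Hence
\[
w_{\sigma J}(Y)=w_{J[K]}(Y)\,w_{\sigma J_0}(Y_0)\,w_{F_\sigma}(Y_0).
\]
Let $N=\E_\sigma[\mathbf 1\{\sigma_K=\mathrm{id}\}w_{\sigma J_0}(Y_0)]$, an increasing function of $Y_0$. Fix $\sigma\in\mathcal E_{K,R}$ and condition on $Y_0$ outside $F_\sigma$. This determines $w_{\sigma J_0}(Y_0)$. The remaining entries are independent $\mathrm{Bern}(\mu)$ variables, so $w_{F_\sigma}$ has mean one. By Harris's inequality,
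\[
\E\,\frac{w_{\sigma J_0}(Y_0)\,w_{F_\sigma}(Y_0)}{N}\le\E\,\frac{w_{\sigma J_0}(Y_0)}{N}.
\]
Sum over $\sigma\in\mathcal E_{K,R}$ and divide by $|\Gamma|$. The right side becomes at most one. By Markov's inequality, with probability at least $1-e^{-t}$,
\[
\E_\sigma[\mathbf 1_{\mathcal E_{K,R}}w_{\sigma J}(Y)]\le e^t\,w_{J[K]}(Y)\,N.
\]
Since $N/Z_{J_0}(Y_0)=p_{J_0}(K)$, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:fix}}

Discard the values of $x$ that violate the hypothesis, and let $\nu$ be the remaining measure. It satisfies $\nu(x_T=z)\omega(T)\le\eta$ whenever $|T|\ge j$, and so does every restriction of it.

While $\nu$ has mass greater than $\eta$, choose $(T_0,z)$ maximizing $\nu(x_{T_0}=z)\omega(T_0)$. The empty set scores more than $\eta$, so $|T_0|<j$. Make the remaining values with $x_{T_0}=z$ a piece, and remove them from $\nu$. Comparing the score of $T_0$ with that of $T_0\cup T$ gives the stated inequality.\qed

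\section{Proof of Lemma~\ref{lem:mom}}

We may assume $\theta<c$. Put $F'=F$ for (i) and $F'=F-f$ for (ii). Fix a large even constant $m$, and put $\theta'=\min\{c/4,\ c\theta/24\}$.

\emph{Truncation.} Call a placement $x$ \emph{tame} for $Y$ if $w_{xE}(Y)\le e^{\kappa|E|}n^{\theta'|T|}$ for all $T\subseteq U$ and all edge sets
\[
E=\bigcup_{i\le m}F'[T^i\cup T_0],\qquad T^1,\dots,T^m\subseteq T.
\]
Such a set $E$ lies on $T$ and its $O(|T|)$ neighbors in $T_0$. There are at most $(2^m|U|)^v$ choices with $|T|=v$. Put
\[
\tilde w(x)=w_{xF'}\mathbf 1\{x\text{ tame}\},\qquad Z=\E_x\tilde w(x).
\]
By Lemma~\ref{lem:w}(i), $\E_Q\tilde w(x)=1-\zeta$, where $\zeta=n^{-\omega(1)}$ does not depend on $x$. Thus $Z$ is the density of $\RR(xF')$ with mass $\zeta$ removed.

\emph{Replicas.} Take independent copies $x^1,\dots,x^m$ of $x$. Define
\[
T_j=\{v\in U:x^j_v=x^i_v\text{ for some }i<j\},\qquad b_j=e^{\kappa|F'[T_j\cup T_0]|}n^{\theta'|T_j|}\qquad(1\le j\le m).
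\]
Two replicas share a pair only if it is the image of the same edge. They then agree on both endpoints, whose colors differ. So $\tilde w(x^j)$ is at most $b_j$ times the weight of the pairs of $x^jF'$ not used by an earlier replica. This gives
\[
\E_Q\prod_{j}\tilde w(x^j)\le\prod_jb_j ,
\]
and the same right side bounds the product over any subset of the replicas. Given the earlier replicas,
\[
\E[b_j\mathbf 1_{T_j\ne\emptyset}]\le\sum_{T\ne\emptyset}(mn^{\theta'})^{|T|}\psi(T)\le n^{-c/2},\qquad\E b_j\le2 .
\]

The expectation $\E_Q\prod_j(\tilde w(x^j)-1+\zeta)$ vanishes if some replica shares no pair with any other. Otherwise the replicas can be ordered so that at least $m/2$ of them share a pair with an earlier one. Summing over the $O(1)$ orderings and index sets,
\begin{equation}\label{eq:m1}
\E_Q(Z-1+\zeta)^m=O(n^{-cm/4}).
\end{equation}

For (ii), let $Z_1=\E_x[\tilde w(x)\ell(Y_{xf})]$, which is the density of $\RR(xF)$ with mass $\zeta$ removed. Then $Z_1-Z=\E_x[\tilde w(x)(\ell(Y_{xf})-1)]$. Under $Q$, the entries at possible images of $f$ are independent of all the $\tilde w(x)$. Hence a term of the $m$th moment vanishes if some image of $f$ is used exactly once.

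An image used $k\ge2$ times contributes at most $\E_Q|\ell-1|^k\le2e^{(k-1)\eps_0}=O(e^{(k-1)\kappa})$. Each use after the first has $T_j\supseteq f$, and there are at least $m/2$ such uses. Given the earlier replicas,
\[
\E[e^\kappa b_j\mathbf 1_{T_j\supseteq f}]\le\sum_{T\supseteq f}(mn^{\theta'})^{|T|}\psi(T)\le n^{6\theta'/c+o(1)}\psi_0+2n^{-3}\le n^{\theta/2}\psi_0 ,
\]
where we split the sum at $|T|=6/c$. Therefore
\begin{equation}\label{eq:m2}
\E_Q(Z_1-Z)^m=O\bigl((n^{\theta/2}\psi_0)^{m/2}\bigr).
\end{equation}

\emph{Conclusion.} Take $m$ large. By~\eqref{eq:m1} and~\eqref{eq:m2}, outside a set of $Q$-probability at most $n^{-2L-2}$ we have $1/2\le Z\le2$. In case (ii) we also have $|Z_1-Z|\le n^{\theta/2}\sqrt{\psi_0}=o(1)$ there. Both $Z$ and $Z_1$ have bounded second moments. By Cauchy--Schwarz, they give the exceptional set mass $O(n^{-L-1})$. Restoring the mass $\zeta$ proves both claims.\qed

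\section{Proof of Lemma~\ref{lem:global}}

Given the entries of $Y^J$ on $J$, the mean of $w_{\sigma J}(Y^J)$ is $w_{J\cap\sigma J}(Y^J)$. We factor this over the nontrivial components of $J\cap\sigma J$.

A component with vertex set $S$ is determined by its \emph{pattern} $\phi=(\sigma^{-1})_S$, since its edge set is $F_\phi=\{g\in J[S]:\phi g\in J\}$. By choosing a spanning tree and then its image, there are at most $n^2(eD^2)^{v-1}$ patterns with $v$ vertices. In case (a), each has $e^{\kappa|F_\phi|}\le n^{(1-\gamma)(v-1)}$.

Apply Lemma~\ref{lem:w}(ii) to the patterns, with $\theta=\gamma/8$ and with $3t$ in place of $t$. The components of $J\cap\sigma J$ are disjoint from each other and from $K$. By~\eqref{eq:spread}, on the event of that lemma, the conditional mean of $\E_\sigma[\mathbf 1\{\sigma_K=\mathrm{id}\}e^{|V(\sigma)|}w_{\sigma J}]$ is at most
\[
e^{3At}q^{-|K|}\exp\Bigl(\sum_{v\ge2}n^2(eD^2)^{v-1}(e/q)^v\,n^{(1-\gamma)(v-1)+\gamma v/8}\Bigr).
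\]
The sum is $n^{1-3\gamma/4+o(1)}\le t$. Apply Markov's inequality with factor $e^{3t}$. As in Lemma~\ref{lem:cavity}, $\Pr(Z_J(Y^J)<e^{-3t})\le e^{-3t}$. The claim follows with $A_0=3A+7$ and failure probability $4e^{-3t}\le e^{-2t}$. We used only that $\Gamma$ is a group satisfying~\eqref{eq:spread}.\qed

\section{Proof of Lemma~\ref{lem:iso}}

The posterior is invariant under permuting isolated vertices of the same color. In case (b), each class has $n^{1-o(1)}$ of them, so $p_J(K)\le n^{-(1-o(1))|K|}$ always.

Assume case (a). Let $\mathsf H(\tau)$ be the assertion that for every $\theta>0$ there is $A$ such that the bound holds for all $J,K$ and all $t\ge\tau$. Lemma~\ref{lem:global} gives $\mathsf H(t_0)$. For $\log n\le\tau\le t_0$, we show
\[
\mathsf H(\tau)\ \Longrightarrow\ \mathsf H(\tau'),\qquad\tau'=\max\{\tau n^{-\gamma/4},\log n\}.
\]
A constant number of these steps proves the lemma.

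Fix a small $\theta$, take $A$ from $\mathsf H(\tau)$, and put $k=|K|$. We may assume $\tau'\le t<\tau$. We may also assume $k<\tau$, since otherwise $e^{A\tau}\le n^{\theta k}$ and $\mathsf H(\tau)$ gives the bound with $2\theta$. Put
\[
\beta=\min\{\gamma/8,\ \theta/(3A)\},\qquad j=\lceil\tau\rceil,\qquad s=\lceil jn^\beta\rceil .
\]
A \emph{reservoir} is a set with $s$ vertices of each color. Note that $s$ is much smaller than every color class.

\emph{Step 1: a reservoir hides $K$.} Let $R$ be a reservoir disjoint from $K$, and obtain $J_0$ from $J$ by deleting the edges at $R$. We claim that, with probability at least $1-4e^{-5t}$,
\begin{equation}\label{eq:res}
p_{J_0}(K)\le e^{5t+5t/\beta}\,n^{-(1-4\theta)k}.
\end{equation}
The set $U=K\cup R$ is isolated in $J_0$. For $i\ge j$, it has at most $(e|U|/i)^i\le n^{2\beta i}$ subsets of size $i$. Apply $\mathsf H(\tau)$ to each, with $3\beta i\log n$ in place of $t$. Except with probability $2n^{-\beta j}\le e^{-5t}$,
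\[
p_{J_0}(T)\le n^{-(1-2\theta)|T|}\qquad\text{for all }T\subseteq U\text{ with }|T|\ge j.
\]
In the colored experiment for $J_0$, apply Lemma~\ref{lem:fix} to $\pi_U$ given $Y$, with $\omega(T)=n^{(1-3\theta)|T|}$ and $\eta=e^{-5t}$. Except with probability $2e^{-5t}$, the outcome lies in a piece with $|T_0|<j$.

Let $K'$ be the image of $K$ under an independent uniform color-preserving permutation of $U$. By symmetry, $p_{J_0}(K')$ has the law of $p_{J_0}(K)$. Moreover,
\[
\Pr(|K'\cap T_0|\ge i)\le2^k(j/s)^i\le2^kn^{-\beta i}.
\]
So, except with probability $e^{-5t}$, we have $|K'\cap T_0|\le(5t+k)/(\beta\log n)$. Given the piece, every value of $\pi_{K'}$ then has probability at most
\[
n^{-(1-3\theta)|K'\setminus T_0|}\le e^{(5t+k)/\beta}n^{-(1-3\theta)k}.
\]
By~\eqref{eq:coarse}, forgetting the piece costs a factor at most $e^{5t}$, except with probability $e^{-5t}$. Since $e^{1/\beta}\le n^\theta$, this proves~\eqref{eq:res}.

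\emph{Step 2: few reservoirs suffice.} A uniform reservoir avoids a given set of at most $(2A_0+1)t_0$ vertices with probability at least
\[
\exp(-sn^{-\gamma/2+o(1)})\ge\exp(-\tau n^{-\gamma/4})\ge e^{-t}.
\]
Sample $\lceil ne^t\rceil\le e^{3t}$ reservoirs. A given set meets all of them with probability at most $e^{-n}$. A union bound over $2^n$ sets yields a family $\mathcal R$ in which every set of that size is avoided by some member.

Suppose that $\sigma$ fixes $K$ and $|V(\sigma)|\le A_0t_0$. Some $R\in\mathcal R$ avoids $K\cup V(\sigma)\cup\sigma^{-1}V(\sigma)$, and then $\sigma\in\mathcal E_{K,R}$. By Lemma~\ref{lem:global} with $t=t_0$, the other permutations fixing $K$ have posterior mass at most $q^{-k}$, except with probability $e^{-2t_0}$.

For each $R\in\mathcal R$ disjoint from $K$, apply Lemma~\ref{lem:cavity} with $5t$, followed by~\eqref{eq:res}. Except with probability $e^{-2t_0}+6e^{-2t}\le e^{-t}$,
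\[
p_J(K)\le q^{-k}+e^{18t+5t/\beta}\,n^{-(1-4\theta)k}.
\]
Since $\theta$ was arbitrary, $\mathsf H(\tau')$ follows.\qed

\section{Proof of Lemma~\ref{lem:all}}

Suppose that $\sigma$ fixes $T$. Consider the subgraph of $J$ induced by the fixed points of $\sigma$, and let $K$ be the union of its components that meet $T$. We claim that $\sigma\in\mathcal E_{K,\emptyset}$. Indeed, let $x\in K$, $xy\in J$ and $\sigma(xy)\in J$. Then $y$ and $\sigma y$ are neighbors of $x$ with the same color, so $\sigma y=y$ and $y\in K$. The same argument applies to $\sigma^{-1}$.

Let $\mathcal K$ be the family of sets $K$ such that each component of $J[K]$ meets $X$. It has at most $(2eD|X|)^k$ members of size $k$. Hence $\sum_{K\in\mathcal K}n^{-c|K|}\le2$ for every constant $c>0$.

Put $\theta'=\theta/4$ and take $A=A(\gamma,\theta')$ from Lemma~\ref{lem:iso}. Apply Lemma~\ref{lem:w}(i) to the connected induced subgraphs of $J$ and multiply over components. With probability $1-n^{-\omega(1)}$, every $K$ has $w_{J[K]}\le e^{\kappa|J[K]|}n^{\theta'|K|}$. For each $K\in\mathcal K$, apply Lemmas~\ref{lem:cavity} and~\ref{lem:iso} with
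\[
t=\Bigl(L+1+\frac{\theta'|K|}{A+2}\Bigr)\log n .
\]
The failure probabilities sum to at most $6n^{-L-1}$. Outside these failures,
\[
\langle\mathbf 1_{\mathcal E_{K,\emptyset}}\rangle_J\le n^{(A+2)(L+1)}\,n^{-(1-3\theta')|K|}e^{\kappa|J[K]|}\qquad\text{for all }K\in\mathcal K.
\]
Sum over $K\supseteq T$, using $\sum_Kn^{-\theta'|K|}\le2$. The lemma follows with $L_1=(A+2)(L+1)+1$.\qed

\section{Proof of Lemma~\ref{lem:swap}}

In case (b), the claim follows by permuting the isolated vertices outside $W$ that have the color of $u$. Assume case (a).

Call a position $z$ \emph{heavy} if $\Pr(\pi u=z\mid Y,\pi_W)>n^{-1+\theta}$. We must bound $h=\Pr(\pi u\text{ is heavy})$. By the definition,
\begin{equation}\label{eq:heavy}
\E\,\#\{\text{heavy positions}\}\le n^{1-\theta}h .
\end{equation}

Put $b=\lceil2/\gamma\rceil$ and $M=(|W|+1)\lceil\log n\rceil$. Greedily choose a set $V^*$ of $n^{1-o(1)}$ vertices that have the color of $u$, lie outside $W\cup\{u\}$, and have pairwise distances greater than $2b$ in $G$. Fix any $R\subseteq V^*$ of size $M$. Let $U$ be the set of neighbors of $R$ in $J$, and obtain $J_0$ by deleting the edges at $R$. Each vertex of $U$ has exactly one neighbor in $R$.

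Let $K\supseteq R$. A component of $G[K]$ containing $i\ge2$ vertices of $R$ has at least $ib$ other vertices. Applying condition (a) to each component therefore gives
\begin{equation}\label{eq:root}
\kappa|G[K]|\le(1-\gamma)(1+1/b)|K\setminus R|\log n\le(1-\gamma/2)|K\setminus R|\log n .
\end{equation}

\emph{Step 1: some vertex of $R$ has no identified neighbor.} Put $X=W\cup R\cup\{u\}$. Let $\mathcal D$ consist of $\pi_X$ and the entries of $Y$ that do not touch $\pi(R\cup\{u\})$. The pair $(\pi,\mathcal D)$ has the same law for $J$ and $J_0$, and for $J_0$ the remaining entries are independent noise. So the conditional probability given $\mathcal D$ of the true value of $\pi_T$ is, in joint law,
\[
p(T)=\frac{p_{J_0}(T\cup X)}{p_{J_0}(X)}\le\frac{p_{J_0}(T\cup R)}{p_{J_0}(X)} .
\]
Since $\pi_X$ has at most $n^{|X|}$ values, $p_{J_0}(X)\ge n^{-|X|-L}$ except with probability $n^{-L}$. For the numerator, use Lemma~\ref{lem:all} with parameter $\gamma/16$. If $T\subseteq U$ and $K\supseteq T\cup R$, then $|J_0[K]|+|T|\le|G[K]|$. By~\eqref{eq:root}, except with probability $2n^{-L}$, all $T\subseteq U$ satisfy
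\[
p(T)e^{\kappa|T|}\le n^{|W|+1+L+L_1+\gamma M/16-7\gamma|T|/16}\le n^{\gamma M/8-3\gamma|T|/8}.
\]
Apply Lemma~\ref{lem:fix} to $\pi_U$ given $\mathcal D$, with $\omega(T)=(e^\kappa n^{\gamma/8})^{|T|}$, $j=M$ and $\eta=n^{-L}$. Except with probability $3n^{-L}$, the outcome lies in a piece with $|T_0|<M$. For each piece, choose $r\in R$ with no neighbor in $T_0$.

\emph{Step 2: exchanging $u$ and $r$.} Condition on $\mathcal D$ and the piece. The edges from $R$ to $T_0$ have known images. Apply Lemma~\ref{lem:mom}(i) to the edges from $R$ to $U\setminus T_0$, with deterministic set $R$ and $c=\gamma/8$. The possible images of distinct edges at $R$ are disjoint, because the neighbors of a vertex have distinct colors.

It follows that the unrevealed entries of $Y$ are $(1,n^{-L})$-close to a product law in which every pair touching $\pi u$ or $\pi r$ is $\mathrm{Bern}(\mu)$. That law is invariant under the transposition of $\pi u$ and $\pi r$. This transposition belongs to $\Gamma$, fixes $\pi W$ pointwise, and moves no revealed entry. Applied to $Y$, it turns the event that $\pi u$ is heavy into the event that $\pi r$ is heavy. Using closeness twice and removing the conditioning,
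\[
h\le e^2\sum_{r\in R}\Pr(\pi r\text{ is heavy})+O(n^{-L}).
\]
Average over all $M$-subsets $R$ of $V^*$ and apply~\eqref{eq:heavy}:
\[
h\le\frac{e^2M}{|V^*|}\,n^{1-\theta}h+O(n^{-L})\le\frac h2+O(n^{-L}).
\]
Thus $h=O(n^{-L})$. Replacing $L$ by $L+1$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to prove the claim with $\eps=n^{10\theta/\gamma}\Phi^{-1/2}$ and $\delta=O(n^{-L})$, for all $L$ and all $\theta\le\gamma^2/18$. Here $\Phi=\Phi(G,f)$. Take $L_1=L_1(\gamma,\gamma/2,L)$ from Lemma~\ref{lem:all}, and fix integers
\[
k_0>4(L_1+L)/\gamma,\qquad m=\lceil2L/\theta\rceil,\qquad d=mk_0+\lceil16/\gamma\rceil+2 .
\]
Let $B$ be the set of vertices within distance $d$ of $f$ in $G$, so that $|B|\le n^{o(1)}$. For $0\le i\le m$, let $B_i$ consist of the vertices of $B$ at distance at least $d-ik_0$ from $f$. Put $J=G\setminus G[B]$. Every vertex of $B\setminus B_0$ is isolated in $J$.

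\emph{Step 1: the coloring.} Color the square of $G$ equitably with $D^2+1$ colors. From one class, take half of the vertices that lie at distance at least $3$ from $B$, and split them evenly among the vertices of $B$. Each $v\in B$ and its share form a new class $V_v$. In case (b), first set aside $\lfloor n/4\rfloor$ isolated vertices, and distribute them evenly among all classes at the end.

This coloring meets the requirements of Section~\ref{sec:frame}. In addition, for each $uv\in G[B]$, the only edge of $G$ in the block $V_u\times V_v$ is $uv$.

Let $\mathcal D$ consist of the entries of $Y$ outside these blocks, and put $x=\pi_B$. The pair $(\pi,\mathcal D)$ has the same law for the inputs $G$, $G-f$ and $J$. For $J$, the blocks are independent noise, so the posterior given $\mathcal D$ is described by $p_J$. Put
\[
\omega(T)=e^{\kappa|G[T]|}n^{\gamma|T|/4}.
\]
For $T\subseteq B$ and $K\supseteq T$ we have $|J[K]|+|G[T]|\le|G[K]|$. By Lemma~\ref{lem:all} and~\eqref{eq:dens}, with probability at least $1-n^{-L}$,
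\begin{equation}\label{eq:g1}
p_J(T)\omega(T)\le n^{L_1-\gamma|T|/4}\qquad\text{for all }T\subseteq B.
\end{equation}

\emph{Step 2: revealing positions from the outside in.} We define nested events $\mathcal A_0\supseteq\dots\supseteq\mathcal A_m$, where $\mathcal A_0$ is the whole space and $\mathcal A_i$ is determined by $(\mathcal D,x_{B_i})$.

On $\mathcal A_i$, for $i<m$, let $p_i(T)$ be the conditional probability of the realized value of $x_T$ given $\mathcal D$ and $\mathcal A_i$. Let $T_0$ maximize $s_i(T):=p_i(T)\omega(T)$ over $T\subseteq B_{i+1}$, with ties broken in a fixed order. Given $\mathcal D$, the values of $(T_0,x_{T_0})$ partition $\mathcal A_i$ into \emph{cells}. \emph{Accept} a cell if its conditional probability given $\mathcal D$ and $\mathcal A_i$ is at least $n^{-\theta}p_i(T_0)$. Let $\mathcal A_{i+1}$ be the union of the other cells.

Call $(\mathcal D,x)$ \emph{good} if~\eqref{eq:g1} holds and, for each $i<m$ for which $\mathcal A_i$ occurs,
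\begin{align}
&\Pr(\mathcal A_i\mid\mathcal D)\ge n^{-L},\label{eq:g2}\\
&p_i(T)\le2n^{-1+\theta}p_i(T\setminus\{u\})\quad\text{whenever }T\subseteq B,\ |T|\le k_0+16/\gamma,\ u\in T\setminus B_i.\label{eq:g3}
\end{align}
Condition~\eqref{eq:g2} fails with probability at most $mn^{-L}$. For~\eqref{eq:g3}, apply Lemma~\ref{lem:swap} with $W=(B_i\cup T)\setminus\{u\}$ and exponent $L+1$. Since $(\mathcal D,x_W)$ determines $(\mathcal D,\mathbf 1_{\mathcal A_i},x_{T\setminus\{u\}})$, the second bound in~\eqref{eq:coarse} applies. There are $n^{o(1)}$ choices of $(i,T,u)$. So the outcome is good with probability $1-O(n^{-L})$.

Consider a good outcome in $\mathcal A_i$. By~\eqref{eq:g2}, $p_i(T)\le n^Lp_J(T)$. Hence~\eqref{eq:g1} gives $s_i(T)<1=s_i(\emptyset)$ whenever $|T|\ge k_0$. Next, suppose that $|T|\le k_0+16/\gamma$ and that $K$ is a component of $G[T]$ disjoint from $B_i$. Removing its vertices one at a time in~\eqref{eq:g3},
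\begin{equation}\label{eq:peel}
s_i(T)\le(2n^{-1+\theta})^{|K|}\,\omega(K)\,s_i(T\setminus K).
\end{equation}
By~\eqref{eq:dens}, the factor multiplying $s_i(T\setminus K)$ is less than one.

Thus a maximizer of $s_i$ over all subsets of $B$ has fewer than $k_0$ vertices, and each of its components meets $B_i$. It therefore lies in $B_{i+1}$. We conclude that, on good outcomes, $|T_0|<k_0$ and $T_0$ maximizes $s_i$ over \emph{all} subsets of $B$.

For each fixed $T_0$, the cells that are not accepted have total conditional probability at most $n^{-\theta}$. There are $n^{o(1)}$ sets $T_0$ with $|T_0|<k_0$, so
\[
\Pr(\mathcal A_{i+1})\le n^{-\theta/2}\Pr(\mathcal A_i)+O(n^{-L}).
\]
Hence $\Pr(\mathcal A_m)=O(n^{-L})$.

\emph{Step 3: hiding the edge.} Reveal $\mathcal D$, the accepted cell together with its round $i$, and whether the outcome is good. This information is a function of $(\mathcal D,x)$, so it has the same law for $G$ and $G-f$. Except with probability $O(n^{-L})$, a cell is accepted, the outcome is good, and good outcomes carry at least half of the mass of that cell. Condition on such a value of the revealed information.

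The edges inside $T_0$ have known images, and $f$ is not among them. Put $F=G[B]\setminus G[T_0]$ and $U=B\setminus T_0$. For $T\subseteq U$, every attainable value of $x_T$ now has probability at most $2n^\theta p_i(T\cup T_0)/p_i(T_0)$, evaluated at a good outcome with that value. So, for nonempty $T$, the function $\psi$ of Lemma~\ref{lem:mom} satisfies
\begin{equation}\label{eq:psi}
\psi(T)\le2n^{\theta-\gamma|T|/4}\max\frac{s_i(T\cup T_0)}{s_i(T_0)}\le n^{-\gamma|T|/8},
\end{equation}
where the maximum is over the good outcomes in the cell.

Now let $T\supseteq f$. If $|T|>16/\gamma$, then $\psi(T)\le n^{-2}\le1/\Phi$. Otherwise, let $K$ be the component of $G[T]$ containing $f$. By the choice of $d$, it neither meets nor is adjacent to $B_m\supseteq T_0$. So it is also a component of $G[T\cup T_0]$. Combining~\eqref{eq:peel}, the maximality of $T_0$, and~\eqref{eq:psi},
\[
\psi(T)\le(2n^\theta)^{|K|+1}n^{-|K|}e^{\kappa|G[K]|}\le\frac{n^{18\theta/\gamma}}{\Phi}=:\psi_0 .
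\]
We have $n^{-2}\le\psi_0\le n^{-\gamma}$. Distinct edges of $F$ lie in distinct blocks, and $|T_0|<k_0$. Lemma~\ref{lem:mom}(ii) therefore shows that the two conditional output laws are $(n^\theta\sqrt{\psi_0},n^{-L})$-close. Averaging over the revealed information adds $O(n^{-L})$ to $\delta$. Since $n^\theta\sqrt{\psi_0}\le n^{10\theta/\gamma}\Phi^{-1/2}$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:attack}}

The decoders do not use vertex names, and their analysis allows any tie-breaking. So we may take the permutation to be the identity.

\emph{Part (i).} Put $a=a(H)\ge1$. Let $G_0$ consist of disjoint copies of $H$ covering all vertices outside a set $U\ni u,v$ with $2\le|U|\le h+1$. Call their vertex sets \emph{blocks}. The decoder finds a packing of the same number of copies of $H$ in $K_n$ that contains the most edges of $Y$. It returns $1$ if the uncovered vertices span an edge of $Y$. Since $\mu\le e^{-\kappa}\le n^{-(1+\gamma)/a}$, it suffices to show that the uncovered set is $U$ with probability $1-O(n^{-\gamma})$.

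Suppose that exactly $j\ge1$ of the chosen copies do not sit on blocks. They lie within $U$ and the $j$ unused blocks. By optimality, they contain at least as many edges of $Y$ as the true copies on those blocks.

Regard the blocks and the single vertices of $U$ as \emph{parts}. Say that the $i$th new copy meets $r_i\ge2$ parts, and put $\Sigma=\sum_i(r_i-1)\ge j$. This copy has at most $a(h-r_i)$ edges inside parts, so at least $a(r_i-1)$ between parts. The new copies thus use $y\ge a\Sigma$ non-edges of $G_0$ in place of $y$ true edges.

Below, $C$ denotes constants depending on $H$. At least $y$ of these $2y\le Cj$ pairs must be flipped, which has probability at most $C^jn^{-(1+\gamma)\Sigma}$. The only exception occurs under $G_1$ when a new copy uses $uv$. Then $y-1$ flips are needed, the probability is at most $C^jn^{-(1+\gamma)(\Sigma-1)}$, and $\Sigma\ge j+1$ because $h\ge3$.

For given $j$ and $\Sigma$, the number of choices of blocks and new copies is at most
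\[
\frac{n^j}{j!}\cdot\frac{C^jj^{\Sigma+j}}{j!}\le(Ce^2)^jn^jj^{\Sigma-j}.
\]
After enlarging $C$, this is at most $C^jn^\Sigma$. When $\Sigma>j$ it is at most $C^jn^{\Sigma-1}$, since one factor $j$ can be bounded by $2^j$. The total failure probability is at most $\sum_{j\ge1}(Cn^{-\gamma})^j=O(n^{-\gamma})$.

\emph{Part (ii).} Fix a set $W\ni u,v$ of size $D+1$. Replacing $j$ of its vertices replaces $N_j=jD-\binom j2\ge jD/2$ of its pairs. Put $\eta=\gamma/20$.

Suppose first that $\eta D\le10$, so that $D$ is bounded. Let $G_1$ be the clique on $W$. The decoder returns $1$ if $Y$ contains $K_{D+1}$. The expected number of such cliques on sets other than $W$ is $O(\sum_{j\ge1}n^j\mu^{N_j})=O(n^{-\gamma})$. With probability $1-O(\mu)$, no pair in $W$ is flipped. This proves the claim.

Now let $\eta D>10$. Form $G_1$ from the clique on $W$ by deleting $\lfloor\eta D\rfloor-1$ edges at each of $u$ and $v$, keeping $uv$. In both $G_0$ and $G_1$, each of $u,v$ misses between $\eta D-2$ and $\eta D$ edges in $W$. Every other vertex of $W$ misses at most two. The decoder finds a $(D+1)$-set spanning the most edges of $Y$, and returns the entry between its two vertices of lowest internal degree.

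For any set of $N$ pairs, let $\Lambda=\eps_0\sum_g(2Y_g-1)$. Each edge contributes mean $\kappa$ and each non-edge mean $-\kappa$. There is $c=c(\eta)>0$ such that
\begin{equation}\label{eq:conc}
\Pr(|\Lambda-\E\Lambda|\ge\eta\kappa N/2)\le2e^{-c\kappa N}.
\end{equation}
Indeed, if $\eps_0$ exceeds a large constant, the deviation requires at least $\eta N/8$ flips, which has probability at most $2^N\mu^{\eta N/8}$. Otherwise, use Hoeffding's inequality and~\eqref{eq:kappa}.

For any $j$ vertices of $W$, the $N_j$ pairs of $W$ touching them have $\E\Lambda\ge(1-4\eta)\kappa N_j$. By~\eqref{eq:conc}, except with probability $\sum_{j\ge1}2(D+1)^jn^{-cj}$, all these sets of pairs have
\[
\Lambda\ge(1-5\eta)\kappa N_j\ge(1+\gamma/2)\,j\log n .
\]
The pairs that replace them are non-edges, and so satisfy $\E e^\Lambda=1$. The probability that some replacement reaches this value is at most $\sum_{j\ge1}(n(D+1))^jn^{-(1+\gamma/2)j}$. Both sums are $n^{-\Omega(1)}$, so the decoder finds $W$.

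Finally, apply~\eqref{eq:conc} to the $D$ pairs of $W$ at each of its vertices. With probability $1-n^{-\Omega(1)}$, the vertices $u,v$ have $\Lambda\le\kappa(D-3\eta D/2+4)$ and the others have $\Lambda\ge\kappa(D-\eta D/2-4)$. Hence the decoder finds $\{u,v\}$.

\emph{Part (iii).} If $D\ge3/\gamma$, then $\kappa D/2\ge(1+\gamma/2)\log n$, and (ii) applies with $\gamma/2$. Otherwise apply (i) with $H=K_{D+1}$.\qed

\section{Proof of Theorem~\ref{thm:rate}}

Let $S$ attain $\Phi=\Phi(G)$ and put $H=G[S]$. Recall that $|S|\le2/\gamma$. Let $Z=\E_\sigma w_{\sigma H}$, with $\sigma$ uniform among all permutations. This is the density of $\M(H)$. Put $\lambda=\E_Q\ell^2$. Then
\[
\lambda-1=e^{\eps_0}(1-e^{-\eps_0})^2\ge n^{-o(1)}e^\kappa .
\]
Keeping only the permutations that fix $S$,
\[
\E_Q(Z-1)^2=\E_\sigma\bigl[\lambda^{|H\cap\sigma H|}-1\bigr]\ge n^{-|S|}(\lambda-1)^{|H|}\ge n^{-o(1)}/\Phi .
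\]

For the fourth moment, take four independent copies of $H$. A term vanishes unless each copy shares a pair with another. In that case they can be ordered so that at least two share a pair with an earlier copy. If the $j$th copy shares $y_j$ pairs with earlier ones, the term has absolute value at most $16\prod_je^{\eps_0y_j}$. Given the earlier copies,~\eqref{eq:kappa} yields
\[
\E[e^{\eps_0y_j}\mathbf 1_{y_j\ge1}]\le\sum_{T\subseteq S:\,G[T]\ne\emptyset}O(n^{-|T|})\,e^{\eps_0|G[T]|}=O(1/\Phi).
\]
Hence $\E_Q(Z-1)^4=O(\Phi^{-2})$. By H\"older's inequality,
\[
\|Z-1\|_1\ge\frac{\|Z-1\|_2^3}{\|Z-1\|_4^2}\ge n^{-o(1)}\Phi^{-1/2}.
\]
The left side is twice the total variation distance between $\M(H)$ and $\M(\emptyset)$. Delete the $O(1)$ edges of $H$ one at a time and apply the triangle inequality.\qed

\section{Proof of Theorem~\ref{thm:cluster}}

We use the group of all permutations, and take $J=G$. Fix a cluster $C$ and a constant $\eta>0$. Let $\mathcal E$ be the set of $\sigma$ with $\bigl||C\cap\sigma C|-|C|^2/n\bigr|>\eta n$. By Hoeffding's inequality for sampling without replacement, it has uniform measure at most $2e^{-2\eta^2n}$.

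Take $\pi$ to be the identity. By Lemma~\ref{lem:global} with $K=\emptyset$, permutations with $|V(\sigma)|>(A_0+1)t_0$ have posterior mass $o(1)$ with probability $1-o(1)$. Every other permutation satisfies
\[
\E\,w_{\sigma G}(Y)\le e^{\eps_0|G[V(\sigma)]|}\le e^{(\log n+D)|V(\sigma)|}=e^{o(n)}.
\]
Markov's inequality and the bound $\Pr(Z_G(Y)<1/n)\le1/n$ now give $\E\langle\mathbf 1_{\mathcal E}\rangle_G=o(1)$.

Return to a uniform $\pi$. Let $\xi=\mathbf 1_{\pi C}-(|C|/n)\mathbf 1$, and let $\xi'$ be a conditionally independent copy given $Y$. Since $\eta$ was arbitrary, we have shown that $\E(\xi^\top\xi')^2=o(n^2)$. Equivalently, the matrix $\mathbf S=\E[\xi\xi^\top\mid Y]$ satisfies $\E\|\mathbf S\|_F^2=o(n^2)$. For any set $\hat C$ computed from $Y$ and independent randomness,
\[
\E(\mathbf 1_{\hat C}^\top\xi)^2\le n\,\E\|\mathbf S\|_F=o(n^2).
\]
Thus, with probability $1-o(1)$, all $k^2$ pairs of estimated and true clusters satisfy $|\hat C_s\cap\pi C_r|=|\hat C_s||C_r|/n+o(n)$. Under any matching of labels, at most $\max_r|C_r|+o(n)$ vertices are then classified correctly.\qed

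\end{document}
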